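# Load Balancing over Large Blocking Queues: The Optimal Throughput Loss, and Whittle Optimality from a Steady Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blocking queue model of Chadaga and Modiano. In each slot a dispatcher probes one of $N$ servers, sees its backlog, and gives it $K$ jobs if it is empty. Departures are Poisson, with rates bounded away from zero and infinity. Let $m$ be the number of probes available per batch at full throughput. For fixed non-integer $m>1$ and $K\to\infty$, we determine the smallest long-run fraction of capacity that a policy can lose, including its constant. Its order is $K^{-1+2^{-j}}(\ln K)^{1/2-2^{-j}}$, where $j=\lfloor m\rfloor$. The loss falls to $\mathrm{polylog}(K)/K$ at $m\sim\log_2\ln K$. We then consider discounted reward, for non-integer $m>2$ and $K^{-21/20}\le1-\beta=o(1/K)$, with the servers started in the steady state of a decoupled index rule. In this setting the Whittle index policy attains the minimum loss to first order, and the myopic policy loses more by a power of $K$. Indexability is neither assumed nor proved.

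## I. Introduction

A dispatcher that knows every backlog can keep its servers busy, but collecting that information is expensive. The cost of limited communication has therefore been studied for policies with restricted memory and messages [2] and for policies with sparse queue reports [3], [4].

Chadaga and Modiano [1] considered a dispatcher that learns a backlog only when it selects the server. In their blocking model, a server accepts a new batch only when it is empty. They formulated the problem as a restless bandit, showed that the single-arm problem has a threshold solution, and proved indexability for $K\le2$ or $\beta\le1/2$. In their simulations the Whittle index policy [5] beats the myopic policy and comes close to an oracle that joins the shortest queue (JSQ). This leaves open how close any policy can come to the oracle, and whether the Whittle policy comes that close.

Indexability alone would not answer these questions [6]. The asymptotic optimality theorems of [7], [8] fix the arm and activate a constant fraction of the arms. Here one arm is activated, and its state space grows with $N$. Constant-factor reward guarantees such as [9] do not distinguish between policies whose losses all tend to zero.

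The closest mathematical work is Bartroff's analysis of multistage sampling [10], [11]. In [10], one Brownian motion is observed in stages until it crosses a boundary, and overshoot is traded against the number of stages. The scales, the constant and the shape of the optimal rule in our single-arm problem are his. We need a Poisson version with an error bound small enough to locate the index thresholds. Our main task is then to control order $K$ servers that compete for one probe per slot.

Our contributions, all for $K\to\infty$ and service rates in a fixed compact range, are the following.

- For non-integer $m>1$ and any initial state, we find the optimal long-run loss to first order (Theorem 1). Up to logarithms, each extra probe per batch takes the square root of the idle time.
- We show that $\log_2\ln K$ probes per batch is the threshold for polylogarithmic idle time (Theorem 2).
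- For non-integer $m>2$, a range of discount factors and a steady start, we prove that the unmodified Whittle policy has asymptotically minimal loss (Theorem 3).
- In that setting, the loss of oracle JSQ is of smaller order, and the myopic loss is larger by a factor of at least $K^{1/5-o(1)}$ (Theorem 4).

Section II gives the model and Section III treats the single-arm problem. Section IV finds the optimal loss. Sections V and VI analyze the three policies, and Section VII concludes.

## II. Problem Formulation

Server $i$ has rate $\mu_i$ in a fixed interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$. In each slot the dispatcher probes exactly one server and sees its backlog. If the backlog is zero, the dispatcher *loads* $K$ jobs and earns $K$. Otherwise the probe *fails*. Each server $i$ then serves an independent Poisson$(\mu_i)$ number of jobs, or all its jobs if it has fewer.

The state $(q,t)$ of a server consists of the backlog $q$ left by its last probe and the *age* $t$ of that probe. Policies may be randomized and history dependent. We drop the subscript $i$ when discussing one server.

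Let $M=\sum_i\mu_i$. Full throughput requires $M/K$ loads per slot, so $K/M$ probes are available per batch.

We give each batch an independent *record*, which is its cumulative Poisson service process. Starting from backlog $q$, let $X_t$ be $q$ minus the service offered in $t$ slots, and let $T_q=\min\{t:X_t\le0\}$. A batch *completes* in the first slot that begins with its server empty. A server is *idle* in a slot if it is empty and is not probed. *Idle work* is $\mu$ times the number of idle slots. A probe in state $(q,t)$ has *lead* $q-\mu t$, and the expected idle work before it is
$$I_q(t)=\mu\,\mathbb E(t-T_q)^+ .$$

We use two criteria. The first is $\mathrm{loss}(\pi)=1-\Theta_\pi/M$, where $\Theta_\pi$ is the lower limit of the expected average reward per slot. The second is $\mathrm{gap}(\pi)=1-R_\pi/R^\circ$. Here $R_\pi$ is the expected $\beta$-discounted reward, and $R^\circ$ is that of an ideal system which loads every server as soon as it is empty.

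With discounting we always assume $K(1-\beta)\to0$. The ideal value of an empty server is $V_0=K/(1-\mathbb E\beta^{T_K})\sim\mu/(1-\beta)$, and $R^\circ\sim M/(1-\beta)$. An idle slot postpones this value by one slot, so
$$R^\circ-R_\pi=\sum_i(1-\beta)V_{0,i}\sum_{t\ge0}\beta^t\,\mathbb P(i\text{ is idle in slot }t).\tag{1}$$

Write $\Lambda=\ln K$, and let $\tilde O$ hide powers of $\Lambda$. A quantity is *negligible* if it is $O(K^{-r})$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates are uniform in the rates.

We use four standard facts. Let $Z$ be Poisson with mean $\lambda\ge\mu_{\min}$ and mass function $p_\lambda$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\Delta(z)=\phi(z)-z(1-\Phi(z))$.

- **(P1)** $\mathbb P(|Z-\lambda|\ge x)\le2\exp(-x^2/(2\lambda+2x))$.
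- **(P2)** For $\lambda=\mu t$ and $z=(q-\lambda)/\sqrt\lambda$, we have $\mathbb P(X_t>0)=\Phi(z)+O(\lambda^{-1/2})$ and $I_q(t)=\sqrt\lambda\,\Delta(z)+O(1)$. This follows from the Berry–Esseen theorem, its $L^1$ form and Wald's identity.
- **(P3)** $p_\lambda(n)\le n^{-1/2}$, $\;p_\lambda(n+1)/p_\lambda(n)=\lambda/(n+1)$ and $\partial_\lambda\ln p_\lambda(n)=n/\lambda-1$. Also $\mathbb P(T_q=u)=\int_{\mu(u-1)}^{\mu u}p_\lambda(q-1)\,d\lambda$.
- **(P4)** Let $A_n$ be adapted indicators whose conditional means sum to $S$. For fixed $\eta>0$, w.o.p. $|\sum A_n-S|\le\eta S+\Lambda^2$. This follows from the supermartingale $\exp(x\sum A_n-(e^x-1)S)$.

## III. Lagrangian Relaxation and the Single-Batch Problem

Relaxing the probe constraint gives each server a subsidy $\gamma$ for not being probed. Equivalently, each probe is charged $\gamma$. We first reduce this problem to one batch.

In the *single-batch problem with price $c$*, an idle slot costs $\mu$, a failed probe costs $c$, and the problem ends at the next load. Costs are discounted by $\beta\le1$. The optimal cost from backlog $q$ is $e(q)=\min_{t\ge1}U_q(t)$, where
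$$U_q(t)=\mu\sum_{s<t}\beta^s\,\mathbb P(X_s\le0)+\beta^t\,\mathbb E\,v(X_t),\qquad v(x)=(c+e(x))\,\mathbb 1[x>0].$$

Let $\beta<1$ and $0\le\gamma<K$. Let $V_\gamma$ be the optimal net value on probing an empty server, including the immediate reward $K-\gamma$. It is positive, continuous and non-increasing in $\gamma$. If a batch completes at $T$ and is replaced at $T'$, then $\beta^{T'}=\beta^T-(1-\beta)\sum_{T\le s<T'}\beta^s$. Hence the relaxed problem has the same optimal actions as the single-batch problem with
$$c(\gamma)=\frac{\mu\gamma}{(1-\beta)V_\gamma},\qquad\text{and}\qquad K\frac{V_\gamma}{V_0}=K-\gamma-\frac{(1-\beta)V_\gamma}{\mu}\,e(K).\tag{2}$$
For $\gamma=o(K)$, probing every $\lceil(K+K^{0.6})/\mu\rceil$ slots shows that $V_\gamma\sim V_0$. Thus $c(\gamma)\sim\gamma$.

**Lemma 1.** *Let $\gamma=o(K)$, and let $e_i(K)$ be the cost of server $i$ at price $c_i(\gamma)$. For every policy and initial state,*
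$$K\,\mathrm{gap}(\pi)\ge\gamma+(1-o(1))\min_ie_i(K)-(1+o(1))\,\gamma K/M .$$

*Proof.* If server $i$ is first empty in slot $T_i$, its net value is at most $V_{\gamma,i}\mathbb E\beta^{T_i}$. So $R_\pi-\gamma/(1-\beta)\le R^\circ\max_iV_{\gamma,i}/V_{0,i}$. Now apply (2). ∎

Fix an integer $j\ge1$ and define
$$Y_0=K,\qquad Y_\ell=\sqrt{\alpha_\ell\,Y_{\ell-1}\Lambda},\qquad\alpha_\ell=2^{1-\ell}-2^{1-j}\qquad(1\le\ell<j),$$
$$\sigma=\sqrt{Y_{j-1}}=K^{2^{-j}}\Lambda^{1/2-2^{-j}}\prod_{\ell=1}^{j-1}\alpha_\ell^{\,2^{\ell-j-1}}.\tag{3}$$
Call a backlog *small* if it is at most $\sigma^{1.1}$.

Let $z(\cdot)$ be the inverse of the decreasing function $(1-\Phi)/\phi$, with $z(0)=\infty$. The minimum
$$F(s,c)=\min_z\{s\Delta(z)+c\,\Phi(z)\}$$
is attained only at $z(c/s)$. For $0\le\ell<j$ put
$$G_\ell(q)=(j-1-\ell)c+F\big(\sigma(q/Y_\ell)^{2^{\ell-j}},c\big),\qquad\delta=\frac{\ln\Lambda}{\Lambda}.$$

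**Proposition 1.** *Fix $A\ge1$. Let $0<c\le A\sigma$ and $1\le q\le K$, and let $\beta=1$ or $K(1-\beta)\to0$.*

*(a) $e(q)=O(\sigma)$. If $q$ is small, then $e(q)=O(\sigma^{0.6})$.*

*(b) If $Y_\ell/A\le q\le AY_\ell$, then $e(q)=G_\ell(q)+O(\sigma\delta+\sigma(1-\beta)q)$.*

*(c) Let $q\sim Y_\ell$ and $c/\sigma\to a\ge0$, and let $t$ minimize $U_q$. If $\ell<j-1$, then $I_q(t)=o(\sigma)$ and the lead is at least $(1-o(1))Y_{\ell+1}$, with asymptotic equality when $a>0$. If $\ell=j-1$, the lead divided by $\sigma$ tends to $z(a)$.*

The proof is in Appendix A. As in [10], the optimal rule makes $j-1$ probes that almost certainly fail but locate the completion more and more precisely. Its $j$th probe fails with probability close to $\Phi(z(a))$, and one more probe then suffices. Section V needs the fact that $\delta=o(\Lambda^{-1/2})$.

## IV. The Optimal Long-Run Loss

Single-batch rules may request the same slot. The next result shows that these collisions cost very little.

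**Proposition 2.** *Let $1\le K/M\le\Lambda$. Suppose each server has a single-batch rule whose expected idle work is at most $I$. Suppose each rule uses at most $(1-\frac1{2\Lambda})K/M$ probes in expectation and at most $\Lambda^2$ probes w.o.p. Then some policy has loss at most $(I+\tilde O(1))/K$ from every initial state.*

Appendix B constructs the policy. It follows independent virtual servers, an idea also used for restless bandits in [12].

For non-integer $m>1$, we set from now on
$$j=\lfloor m\rfloor,\qquad z^*=\Phi^{-1}(m-j),\qquad a^*=\frac{1-\Phi(z^*)}{\phi(z^*)} .$$

**Theorem 1.** *Let $K\to\infty$ with $K/M\to m$, where $m>1$ is not an integer. For every initial state,*
$$\inf_\pi\mathrm{loss}(\pi)=(1+o(1))\,\Delta(z^*)\,\frac{\sigma}{K},$$
*where $\sigma$ is given by (3).*

*Proof.* Apply Lemma 1 with $\gamma=a^*\sigma$, and Proposition 1(b) with $\ell=0$. Since $j+\Phi(z^*)=m$, the terms containing $a^*$ cancel. Every policy therefore satisfies
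$$\mathrm{gap}(\pi)\ge(\Delta(z^*)-o(1))\,\sigma/K.\tag{4}$$
This holds uniformly for $1-K^{-2}\le\beta<1$. For fixed $K$ we have $\Theta_\pi\le\liminf_{\beta\uparrow1}(1-\beta)R_\pi$ and $\lim_{\beta\uparrow1}(1-\beta)R^\circ\le M$. The lower bound follows.

For the upper bound, fix $a>a^*$ and take the optimal undiscounted rule at price $a\sigma$. Let $I$ be its expected idle work and $B$ its expected number of failures. Then $I+cB$ is at least the optimal cost at every price $c$, with equality at $c=a\sigma$. By Proposition 1(b), the optimal cost divided by $\sigma$ tends to the differentiable function $(j-1)a+F(1,a)$ of $a$. Hence
$$B\to j-1+\Phi(z(a))<m-1,\qquad I/\sigma\to\Delta(z(a)).$$
By Proposition 1(a), the expected number of failures is bounded from every backlog, so their number has a geometric tail. Apply Proposition 2 and let $a\downarrow a^*$. ∎

For example, at $m=2.5$ the optimal loss is asymptotic to $(2\pi)^{-1/2}(\tfrac12\ln K)^{1/4}K^{-3/4}$. The fractional part of $m$ affects only the constant. To remove the power of $K$ from the idle time, $m$ must grow.

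**Theorem 2.** *If $\log_2\Lambda+3\le K/M\le\Lambda$, some policy has loss $\tilde O(1/K)$. If $1\le K/M\le(1-\varepsilon)\log_2\Lambda$ for a fixed $\varepsilon\in(0,1)$, then for large $K$ every policy has loss at least $\exp(\Lambda^{\varepsilon/2})/K$.*

The proof is in Appendix C.

## V. The Whittle Index Policy

In this section and the next we assume
$$K/M\to m>2,\qquad m\notin\mathbb Z,\qquad K^{-21/20}\le1-\beta=o(1/K).\tag{5}$$
Put $\rho=1/m$, $w=\lceil\sigma^{2/3}\rceil$ and $L=\lceil\sqrt K/\Lambda\rceil$.

### A. Index Thresholds

The index $W(q,t)$ is the smallest subsidy $\gamma\ge0$ at which not probing is optimal in state $(q,t)$. This is Whittle's index when the arm is indexable, and it is well defined in any case. The Whittle policy probes a server of largest index, with arbitrary tie-breaking.

Call a server *$a$-urgent* if its index exceeds $a\sigma$. The index is non-decreasing in the age (Appendix D), so this happens from some age $\theta_q(a)$ onward.

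**Lemma 2.** *Assume (5) and fix $a>0$. For large $K$ the following hold.*

*(a) $|q-\mu\theta_q(a)|\le\Lambda^2\sqrt q$ for $1\le q\le K$.*

*(b) $\theta_q(a)$ is non-decreasing in $q$. Any $w$ consecutive ages contain $\theta_q(a)$ for at most $(1+o(1))\mu w$ values $q\ge\sigma^{1.1}$.*

*(c) A probe at age $\theta_q(a)$ has $I_q=O(\sigma)$. If $q\sim Y_\ell$ with $\ell<j-1$, its lead is $(1+o(1))Y_{\ell+1}$ and $I_q=o(\sigma)$. If $q\sim Y_{j-1}$, its lead is $(z(a)+o(1))\sigma$. If $q$ is small, then $I_q=O(\sigma^{0.6})$ and it fails with probability $O(\sigma^{-0.4})$.*

*(d) $\mathbb P(T_K\le t)\sim2^{1-j}\Delta(z(a))\,\sigma/Y_1$ for $t=\theta_K(a)+O(L)$. Consequently $(\theta_K(a')-\theta_K(a))/L\to\infty$ for fixed $a'>a$.*

The proof is in Appendix D.

### B. Asymptotic Optimality

In the *reference system* there is no probe constraint, and each server is probed as soon as it is $a^*$-urgent. Its servers are independent renewal processes, which we take to be stationary. A *steady start* means that the initial state is the state of the reference system in slot $0$.

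Some condition on the start is needed. If all servers begin empty, half of them wait about $N/2$ slots or more, and (1) gives every policy a gap of $\Omega(K(1-\beta))$.

**Theorem 3.** *Under (5) and a steady start,*
$$\mathrm{gap}(\mathrm{Whittle})=(1+o(1))\,\Delta(z^*)\,\frac\sigma K=(1+o(1))\inf_\pi\mathrm{gap}(\pi).$$

Call a batch *fresh* if it has not been probed since it was loaded. By Lemma 2(d), many fresh batches have an index close to $a^*\sigma$. Their first probes can be advanced or delayed at almost no cost, so they absorb fluctuations in the demand for probes. This keeps the largest index among them close to the multiplier $a^*\sigma$.

To make this precise, fix $0<a^-<b^-<a^*<b^+<a^+$. A system is *admissible* if it agrees with the reference system before slot $0$ and always probes at an age in $[\theta_q(a^-),\theta_q(a^+)+w]$. It must decide from past observations, but it may make any number of probes per slot. If a probe in slot $s$ leaves backlog $q$, we call $s+\theta_q(a)$ the resulting *$a$-due slot*, whether or not the next probe comes earlier. Let $H=K^{1.06}$.

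**Lemma 3.** *Fix $a\in[a^-,a^+]$. In an admissible system, the following hold w.o.p. for all windows $J\subset[-H,H]$. Here $o(1)$ stands for an arbitrarily small fixed error.*

*(a) If $|J|\ge w$, then $J$ contains $(\rho+o(1))|J|$ completions.*

*(b) If $|J|=L$, then $J$ contains $(\rho+o(1))L$ $a$-due slots resulting from loads.*

*(c) If $|J|=w$, then $J$ contains at most $(j\rho+o(1))w$ $a$-due slots resulting from failed probes.*

*(d) Let $|J|=L$, and let $n(J)$ count the probes of non-fresh batches in $J$. Put $\nu=j-1+\Phi(z(a))$. If all these probes have age at least $\theta_q(a)$, then $n(J)\le(\nu+o(1))\rho L$. If all but $o(L)$ have age at most $\theta_q(a)+w$, then $n(J)\ge(\nu-o(1))\rho L$.*

Lemma 3 is proved in Appendix E, and Theorem 3 in Appendix F.

## VI. Comparison with the Oracle and Myopic Policies

Oracle JSQ knows the backlogs and probes a shortest queue. The myopic policy probes a server that is most likely to be empty.

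**Theorem 4.** *Under (5) and a steady start,*
$$\mathrm{gap}(\mathrm{JSQ})=o(\sigma/K),\qquad\mathrm{gap}(\mathrm{myopic})=\Omega\big((1-\beta)\sqrt K\big).$$

The proof is in Appendix G. By the first bound, Theorem 3 also holds for $(R_{\mathrm{JSQ}}-R_\pi)/R_{\mathrm{JSQ}}$, the performance measure used in [1].

The second bound is $\Omega(K^{-11/20})$, while $\sigma/K=\tilde O(K^{-3/4})$. When $1-\beta=K^{-1-o(1)}$, the myopic gap is at least $K^{-1/2-o(1)}$ however large the fixed value of $m$ is. The myopic policy rarely makes the early, almost hopeless probes that locate a completion.

## VII. Conclusion

We found the optimal loss for large blocking queues, and showed that the Whittle policy attains it from a steady start while the myopic policy does not. We did not treat integer $m$. Our Whittle analysis does not cover $m<2$, or long-run average reward from an arbitrary state. Indexability for all $K$ and $\beta$ is also not settled here.

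## Appendix A: Proof of Proposition 1

We take $\beta=1$ until the last step.

**A cautious rule.** Fix a cutoff $B\ge12\Lambda^2$. From backlog $x>B$, probe at age $\lfloor(x-\Lambda\sqrt x)/\mu\rfloor$. By (P1), this finds a backlog in $[1,2\Lambda\sqrt x]$ w.o.p. From $x\le B$, probe at age $\lceil(x+\Lambda\sqrt B)/\mu\rceil$, which succeeds w.o.p. After any other outcome, probe in every slot.

After $k$ probes of the first kind, the backlog is w.o.p. at most $4\Lambda^2K^{2^{-k}}$. The expected idle work is $O(\Lambda\sqrt B)$. Taking $B=\sigma^{1.1}$ proves (a).

**Smoothness.** We have $0\le F\le c$ and $\partial_sF=\Delta(z(c/s))$. With $u(z)=\phi(z)/(1-\Phi(z))$, differentiation gives
$$s^2|\partial_s^2F|=c\,u(z)^2(1-\Phi(z))/u'(z)\quad\text{at }z=z(c/s).$$
This is $O(c)$ when $c/s$ is bounded. So for $y\asymp Y_\ell$ the function $G_\ell$ is increasing, and $yG_\ell'$ and $y^2G_\ell''$ are $O(\sigma)$.

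If $\mathbb E\xi=1$ and $\operatorname{Var}\xi=O(1/\Lambda)$, Taylor's formula and Chebyshev's inequality give
$$\mathbb E[G_\ell(y\xi);\tfrac12\le\xi\le2]=G_\ell(y)+O(\sigma/\Lambda),\qquad\mathbb P(\xi\notin[\tfrac12,2])=O(1/\Lambda).\tag{6}$$

We prove (b) by downward induction on $\ell$, with the lower bound in the stronger form
$$e(x)\ge G_\ell(q)-O(\sigma\delta)\quad\text{for real }q\asymp Y_\ell\text{ and all }x\in[q,K].\tag{7}$$

**The case $\ell=j-1$.** Here $G_\ell(q)=F(\sqrt q,c)$, and $U_x(t)\ge I_x(t)+c\,\mathbb P(X_t>0)$. If the lead lies in $[-\Lambda\sqrt x,\Lambda\sqrt x]$, (P2) bounds this below by
$$F(\sqrt{\mu t},c)-O(1)\ge F(\sqrt q,c)-O(\Lambda).$$
A larger lead costs at least $c-o(1)$. A smaller lead has $I_x(t)\gg\sigma$. This proves (7).

For the upper bound, use the lead $\sqrt q\min\{z(c/\sqrt q),\Lambda\}$. A failure leaves a small backlog w.o.p., so (P2) and (a) give a cost of at most $F(\sqrt q,c)+O(\sigma^{0.6})$.

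**The case $\ell<j-1$.** Put $y(x)=\sqrt{\alpha_{\ell+1}x\Lambda}$. Then $c+G_{\ell+1}(y(q))=G_\ell(q)$. Moreover, $\sqrt q\,K^{-\alpha_{\ell+1}/2}$ equals $\sigma$ up to powers of $\Lambda$. Since $\Delta(z)\asymp e^{-z^2/2}/z^2$ for large $z$, (P2) gives a constant $C$ such that:

- the lead $(1+C\delta)y(q)$ from $q$ has $I_q=O(\sigma\delta)$;
- the lead $(1-C\delta)y(x)$ from any $x\ge q$ has $I_x\gg\sigma$.

At either lead, $\xi=X_t/\mathbb EX_t$ has variance $O(1/\Lambda)$. The first lead gives the upper bound, by induction, (6) and (a).

Since $I_x$ increases with the age, every $t$ with $U_x(t)=O(\sigma)$ precedes the age of the second lead. Hence $X_t\ge(1-C\delta)y(q)\xi$ on $\{\xi\ge\frac12\}$, where $\xi$ belongs to that second lead. Applying (7) at level $\ell+1$ and then (6),
$$U_x(t)\ge I_x(t)+G_\ell(q)-O(\sigma\delta).\tag{8}$$
This completes the induction.

**Minimizers.** We prove (c) for every $t$ with $U_q(t)\le e(q)+o(\sigma)$.

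Let $\ell<j-1$. The lower bound on the lead was just shown, and (8) gives $I_q(t)=o(\sigma)$. If the lead exceeds $(1+\varepsilon)y(q)$, the same argument gives $U_q(t)\ge G_\ell((1+\varepsilon)^2q)-o(\sigma)$. When $a>0$ this exceeds $e(q)$ by $\Omega(\sigma)$, which is impossible.

Let $\ell=j-1$. Every limit point $\zeta$ of the lead divided by $\sigma$ lies in $(-\infty,\infty]$ and satisfies $\Delta(\zeta)+a\Phi(\zeta)\le F(1,a)$, where $F(1,0)=0$. Hence $\zeta=z(a)$.

**Discounting.** Show the discount factor as a superscript, and let $t_0=\lceil(2x+\Lambda^2)/\mu\rceil$. Follow the optimal discounted rule until $t_0$ and then probe in every slot. Since $\mathbb E(T_x-t_0)^+$ is negligible,
$$e^\beta(x)\le e^1(x)\le\beta^{-t_0}e^\beta(x)+o(1).\tag{9}$$
This transfers (a) and (b). A minimizer $t$ of $U_q^\beta$ is at most $3K/\mu$, because a later probe costs $\Omega(K)$. So $U_q^1(t)\le e^1(q)+o(\sigma)$, which transfers (c). ∎

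## Appendix B: Proof of Proposition 2

We give up server $N$ and send all unwanted probes to it. This loses a fraction $O(\Lambda/K)$ of the capacity.

Given the backlogs seen at two consecutive probes of a batch, its backlog path between them is independent of all other observations. The dispatcher can sample this path from its conditional law. We may therefore assume that a probe reveals the whole backlog history of the batch.

**Virtual servers.** Let $w_0=\lceil\Lambda^6\rceil$. A virtual batch starting in slot $s$ issues *requests* in slots $s+t_1,\dots,s+t_r$. Here $t_1<\dots<t_r$ are the times at which the given rule would probe it, so they are functions of its record. The next virtual batch starts in slot $s+t_r+w_0$. Take these renewal processes to be independent and stationary.

Divide time into epochs of $K^3$ slots. Waste the first $K^2$ slots of each epoch, after which servers $1,\dots,N-1$ are empty w.o.p. Keep the virtual batches that start more than $w_0$ slots later. For each server, also keep the request just before its first kept batch, and use it for the first load. The $n$th kept virtual batch uses the record of the $n$th real batch of the epoch.

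Serve the requests in order of issue, one per slot. To serve a request, probe the server, unless the corresponding real batch has already been replaced.

**Waiting times.** A virtual cycle has mean at least $K/\mu$, so the total request rate is at most $1-1/(2\Lambda)$. W.o.p. each server issues at most $\Lambda^2$ requests in any $w_0$ slots. Apply Bernstein's inequality to the independent counts, truncated at $\Lambda^2$. It shows that w.o.p. every window of $w_0$ slots in the epoch holds fewer than $w_0$ requests. Every request then waits fewer than $w_0$ slots. If a request waits longer, abandon the epoch.

**Feasibility.** Suppose a real batch is loaded no later than its virtual start. When its $k$th request is served, it was loaded at least $t_k$ slots earlier. The dispatcher thus learns, or already knows, its backlog at time $t_k$, and can compute $t_{k+1}$. So the earliest unserved request of each server is always known.

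The real batch is replaced no later than the service of its last request, which precedes the next virtual start. By induction, every kept virtual start is preceded by its real load.

Finally, $\mu$ times the mean virtual cycle is at most $K+I+\tilde O(1)$, and a fraction $O(1/K)$ of each epoch is wasted. The bound follows. ∎

## Appendix C: Proof of Theorem 2

For the first claim, use the cautious rule with $B=12\Lambda^2$. It makes at most $\lceil\log_2\Lambda\rceil+1$ probes w.o.p., and in expectation up to a negligible term. Its expected idle work is $O(\Lambda^2)$, so Proposition 2 applies.

For the second claim, let $\gamma=\exp(\Lambda^{\varepsilon/2})$, $c\sim\gamma$ and $\beta=1$. The cautious rule gives $e(x)\le c\Lambda$ for all $x$.

For $x\ge\gamma^4$, (P2) shows that the lead $\Lambda^{\varepsilon/8}\sqrt x$ has $I_x\gg c\Lambda$. The optimal lead is therefore larger. By (P1), the optimal probe finds a backlog of at least $\sqrt x$ with probability $1-o(1/\Lambda)$.

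Starting from $K$, the optimal rule thus fails at least $(1-\varepsilon/2)\log_2\Lambda-2$ times with probability $1-o(1)$. Hence $e(K)\ge(1-\varepsilon/2-o(1))\gamma\log_2\Lambda$. Inequality (9) and Lemma 1 give $K\,\mathrm{gap}(\pi)\ge\gamma$ for large $K$ and all $\beta\in[1-K^{-2},1)$. Let $\beta\uparrow1$ as in Theorem 1. ∎

## Appendix D: Proof of Lemma 2

We first derive the threshold structure of [1] in the form we need. For $x\ge1$ let $h(x)=v(x)-\beta\,\mathbb E[v(X_1)\mid X_0=x]$, and let $h=0$ otherwise. A free probe at age one cannot increase the optimal cost. This is the information inequality used in [1], and it gives $h(x)\ge c(1-\beta)$ for $x\ge1$. With $\lambda=\mu t$,
$$U_q(t)-U_q(t+1)=\mu\beta^t\,\mathbb P(X_t\le0)\,(\Psi_c(q,t)-1),$$
$$\Psi_c(q,t)=\frac{\mathbb E\,h(X_t)}{\mu\,\mathbb P(X_t\le0)}=\frac{\sum_{x=1}^qh(x)p_\lambda(q-x)}{\mu\sum_{n\ge q}p_\lambda(n)} .$$

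Comparing powers of $\lambda$ shows that $\Psi_c$ decreases to zero in $t$. It is non-decreasing in $q$, because $p_\lambda(n+1)/p_\lambda(n)$ decreases in $n$. It is continuous in $c$, and $\Psi_0=0$.

So not probing is optimal exactly when $\Psi_c\ge1$, and $W$ is non-decreasing in $t$. The age $\tau_q(c)=\min\{t\ge1:\Psi_c(q,t)<1\}$ minimizes $U_q$. With $\bar c=c(a\sigma)\sim a\sigma$,
$$\theta_q(a)=\max_{0<c\le\bar c}\tau_q(c).\tag{10}$$

**(a)** At age $\theta_q(a)$ we have $\Psi_{\bar c}<1$. Since $h\ge\bar c(1-\beta)$, this forces $\mathbb P(X_t\le0)\ge K^{-2}$. At the preceding age, if it is positive, $\Psi_c\ge1$ for some $c\le\bar c$. Since $h=O(\sigma)$, this forces $\mathbb P(X_t>0)\ge1/K$. Apply (P1) to both bounds.

**(b)** Monotonicity follows from that of $\Psi_c$. Fix $\eta>0$, and let $k=\lceil(1+\eta)\mu w\rceil$ and $\sigma^{1.1}\le q\le K-k$. Put $t=\theta_q(a)-1$ and choose $c\le\bar c$ with $\Psi_c(q,t)\ge1$. By (a), $\lambda\sim q$.

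Let $r(n)=p_{\lambda+\mu w}(n+k)/p_\lambda(n)$. For $n+1\le(1+\eta/2)\lambda$,
$$\frac{r(n+1)}{r(n)}=\frac{1+\mu w/\lambda}{1+k/(n+1)}\le1-\frac1K .$$
On passing from $(q,t)$ to $(q+k,t+w)$, the numerator of $\Psi_c$ is therefore multiplied by at least $r(q-1)$. The terms of the denominator with $n\le(1+\eta/2)\lambda$ are multiplied by at most $(1-1/K)r(q-1)$. The remaining new terms total $e^{-\Omega(\lambda)}$, a negligible fraction of the new denominator, which is $e^{-o(\lambda)}$.

Hence $\Psi_c(q+k,t+w)\ge1$, so $\theta_{q+k}(a)\ge\theta_q(a)+w$. This proves (b).

**(c)** By (10), $\theta_q(a)$ minimizes $U_q$ at some price $c\le\bar c$. Proposition 1, applied along subsequences, gives the bounds on $I_q$ and the lower bounds on the lead. Since $\theta_q(a)\ge\tau_q(\bar c)$, it also gives the upper bounds on the lead. For small $q$, the failure probability at age $\tau_q(\bar c)$ or later is $O(e(q)/\bar c)=O(\sigma^{-0.4})$.

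**(d)** Let $q=K$ and $c\le\bar c$, and let the lead be $(1+o(1))Y_1$. Let $\tilde G$ equal $c+G_1$ on $[Y_1/2,2Y_1]$, extended continuously by constants. Put $f=v-\tilde G$.

By Proposition 1, $f=O(\sigma\delta)$ on that interval and $f=O(\sigma)$ elsewhere. The complement of the interval has probability $K^{-\Omega(1)}$ for every Poisson mean in $[\mu t,\mu t+\mu]$. Differentiating in the mean by (P3) and using the Cauchy–Schwarz inequality,
$$|\mathbb Ef(X_t)-\mathbb Ef(X_{t+1})|=O(\sigma\delta/\sqrt K)=o(\sigma/Y_1).$$
Since $X_t/Y_1\to1$ in probability, the derivative bounds of Appendix A give
$$\mathbb E[\tilde G(X_t)-\tilde G(X_{t+1})]=\mu G_1'(Y_1)+o(\sigma/Y_1).$$
Also $(1-\beta)v=o(\sigma/Y_1)$. Uniformly in $c\le\bar c$, we obtain
$$\Psi_c(K,t)\,\mathbb P(T_K\le t)=\big(2^{1-j}\Delta(z(c/\sigma))+o(1)\big)\sigma/Y_1.\tag{11}$$

In this range, the first $\sqrt{K/\Lambda}$ terms of $\sum_{n\ge K}p_\lambda(n)$ are comparable to $p_\lambda(K-1)$, which is the derivative of the sum in $\lambda$. So $\ln\mathbb P(T_K\le t)$ changes by $O(\sqrt{\Lambda/K})$ per slot, and by $o(1)$ over $O(L)$ slots.

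Apply (11) at ages $\theta_K(a)$ and $\theta_K(a)-1$, as in part (a). Since $\Delta(z(\cdot))$ is strictly increasing, both claims follow. ∎

## Appendix E: Proof of Lemma 3

We consider the batches loaded in $[-2H,2H]$. All union bounds are over polynomially many events.

**Preliminaries.** W.o.p. every record increment over $u\le K^2$ slots is within $\Lambda^2\sqrt u$ of its mean. By Lemma 2(a), a probe from backlog $q$ then lies within $\tilde O(\sqrt q)+w$ of the completion and finds a backlog $\tilde O(\sqrt q)$. The corresponding due slot lies within $\tilde O(\sqrt q)$ of the completion.

So all probes of a batch after its first lie within $\tilde O(K^{1/4})$ of its completion, and its backlog is small after $j$ probes. By Lemma 2(c), w.o.p. no batch receives more than $j+\Lambda$ probes.

Call a batch *short* if $T_K\le\theta_K(a^+)+w$. This depends only on its record and has probability $\tilde O(K^{-1/4})$ by Lemma 2(d). W.o.p.,
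$$\text{every batch has idle time }\tilde O(\sqrt K),\text{ and }\tilde O(K^{1/4})\text{ unless it is short.}\tag{12}$$

Couple the system with the reference system by giving corresponding batches the same record. Let $s$ and $s^\circ$ be the two load slots of a batch. Each server has $O(K^{0.06})$ batches in the period considered. *Flag* a batch if one of its $\lceil K^{0.06}\Lambda\rceil$ predecessors is short. By (12), w.o.p. $|s-s^\circ|\le K^{0.57}$ for all batches, and $|s-s^\circ|\le K^{0.32}$ for unflagged ones.

Give each server any fixed window of $O(K^{0.57})$ slots. By stationarity, the expected total number of flagged batches with $s^\circ$ in these windows is $\tilde O(K^{0.57+0.06-0.25})$. By independence, w.o.p. there are at most $K^{0.39}$.

**(b)** In the reference system, the count is a sum of independent bounded variables with mean $(\rho+o(1))L$, so it is concentrated. The same holds for windows enlarged or shrunk by $K^{0.32}$. Flagged batches change the count by at most $K^{0.39}=o(L)$.

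**(a)** It suffices to treat $w\le|J|\le2w$. The reference system has $(\rho+o(1))|J|$ completions in $J$ w.o.p., again by independence.

Reveal whole records in order of loading. Before a record is revealed, $s$ and $s^\circ$ are known. We compare the conditional probabilities of $s+T_K\in J$ and $s^\circ+T_K\in J$.

If $|s-s^\circ|\le K^{0.32}$, (P3) shows that they agree up to a factor $1+o(1)$ and a negligible term. For the other batches, both are $O(w/\sqrt K)$, and w.o.p. both are negligible for all but $K^{0.39}$ of them. These batches contribute $o(w)$. Applying (P4) to both counts proves (a).

**(c)** Let $J'$ be $J$ enlarged by $\sigma^{0.6}$ on each side, and fix $k\le j$. Take the $k$th probes of the batches in time order, and reveal the whole record of a batch at that probe. Records are independent, so this reveals nothing about the unobserved service of other batches.

Consider such a probe in slot $s$, made from backlog $q$, with outcome $X$. We claim that, conditionally on the past,
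$$\mathbb P(X\ge1,\ s+\theta_X(a)\in J)\le(1+o(1))\,\mathbb P(\text{completion in }J')+\text{negligible}.\tag{13}$$

The set $\mathcal X=\{x\in[1,K]:s+\theta_x(a)\in J\}$ is an interval. If $\mathcal X\subset[1,2\sigma^{1.1}]$, the due slot is w.o.p. within $\tilde O(\sigma^{0.55})$ of the completion, and (13) holds.

Otherwise, Lemma 2(b) shows that $\mathcal X$ lies above $\sigma^{1.1}$ and that $|\mathcal X|\le(1+o(1))\mu w$. The left side of (13) is negligible unless some $x\in\mathcal X$ satisfies $x\le q$ and $|x-\mathbb EX|\le\Lambda\sqrt q$. Such an $x$ is $\tilde O(\sqrt q)$. By (P3),
$$\mathbb P(X=x')\sim\mathbb P(X=x)\qquad\text{uniformly for }|x'-x|\le x^{0.7}.$$
This range contains $\mathcal X$, because $w=o(x^{0.7})$.

For every $u\ge1$ we have $\sum_{x'\ge1}\mathbb P(T_{x'}=u)=\mu$, the mean service in one slot. When $s+u\in J$, Lemma 2(a) and (P1) put all but a negligible part of this sum in the same range. So the probability of completion in $J$ is at least $(1-o(1))\mu w\,\mathbb P(X=x)$. This proves (13).

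By (13), (P4) and part (a), each $k\le j$ contributes at most $(\rho+o(1))w$ due slots.

Later probes are made from small backlogs. Those that can produce a due slot in $J$ lie within $w$ slots of $J$, and by part (a) there are $\tilde O(w)$ of them. Each fails with conditional probability $O(\sigma^{-0.4})$, so by (P4) only $o(w)$ fail.

**(d)** Up to $\tilde O(K^{1/4})$ probes near the ends of $J$, $n(J)$ counts the second and later probes of the $(\rho+o(1))L$ batches that complete in $J$.

By Lemma 2(c) and (P1), we can choose $\varepsilon_0=0$ and $\varepsilon_1,\dots,\varepsilon_{j-1}\to0$ with the following property. For $\ell<j-1$, an admissible probe from a backlog in $Y_\ell(1\pm\varepsilon_\ell)$ finds one in $Y_{\ell+1}(1\pm\varepsilon_{\ell+1})$, except with conditional probability at most $e^{-\sqrt\Lambda}$. Call a batch *typical* if its first $j-1$ probes behave in this way.

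Only $\tilde O(\sqrt K)$ probes lie within $\tilde O(\sqrt K)$ slots of $J$. By (P4), all but $o(L/\Lambda)$ of our batches are therefore typical, and the others contribute $o(L)$ probes.

A typical batch receives probes $2,\dots,j$, and it receives probe $j+1$ exactly when probe $j$ fails. As in (c), probes beyond the $(j+1)$st total $o(L)$.

There are $(\rho+o(1))L$ typical $j$th probes in $J$. By Lemma 2(c) and (P2), such a probe fails with conditional probability at most $\Phi(z(a))+o(1)$ if its age is at least $\theta_q(a)$. It fails with conditional probability at least $\Phi(z(a))-o(1)$ if its age is at most $\theta_q(a)+w$. Now apply (P4). ∎

## Appendix F: Proof of Theorem 3

The lower bound is (4). For the upper bound, let $t\ge0$ be the first slot at whose start one of the following holds under the Whittle policy.

1. Some server has age at least $\theta_q(a^+)+w$.
2. Some fresh batch is $a^+$-urgent.
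3. No fresh batch is $a^-$-urgent.

Use the Whittle policy in $[0,t)$ and the reference rule from $t$ onward. This system is admissible. We show that $t>H/2$ whenever the conclusions of Lemma 3 hold at the levels $a^\pm$ and $b^\pm$.

Suppose $t\le H/2$. Note that no server has age above $\theta_q(a^*)$ in slot $0$.

**Case 1.** Take the maximal run of nonnegative slots ending at $t$ in each of which some server is $a^+$-urgent. It has more than $w$ slots. Each of its first $w$ probes goes to a non-fresh $a^+$-urgent batch, whose due slot lies in those $w$ slots. Since $j\rho<1$, this contradicts Lemma 3(c).

**Case 2.** Take the maximal run of nonnegative slots ending at $t$ in each of which some fresh batch is $b^+$-urgent. By Lemma 2(d) it has more than $L$ slots. Let $J$ consist of the first $L$.

Every probe in $J$ goes to a $b^+$-urgent server, and the fresh batches probed have their $b^+$-due slots in $J$. Lemma 3(b) and (d) give
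$$L\le\big(j+\Phi(z(b^+))+o(1)\big)\rho L .$$
This is false, because $j+\Phi(z(b^+))<m$.

**Case 3.** Suppose first that $t<L$, or that some fresh batch is $b^-$-urgent in a slot $t_1\in[t-L,t)$. If $t<L$, put $t_1=0$. Fix $a'\in(a^-,b^-)$, and let $J$ be the $\lceil m+1\rceil L$ slots before $t_1$.

Every probe in $J$ goes to an $a'$-urgent server. In negative slots this follows from the reference rule. In nonnegative slots it holds because, by Lemma 2(d), the fresh batch just mentioned is $a'$-urgent throughout $J$.

Consider a batch whose first $a^-$-due slot lies in $J$. It was not probed before that slot, by admissibility. It is not $a'$-urgent before $t_1$, by Lemma 2(d). So it is still fresh at $t_1$. By Lemma 3(b) there are more than $L$ such batches, so one of them is still fresh at $t$. This is a contradiction.

Otherwise, no fresh batch is $b^-$-urgent in $J=[t-L,t)$. At the start of $J$ only $\tilde O(K^{1/4})$ servers are $b^-$-urgent, since their completions lie within $\tilde O(K^{1/4})$ slots. While any remain, each slot serves one of them. By Lemma 3(c), at most $(j\rho+o(1))w$ new ones appear in any $w$ slots.

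So within $\tilde O(K^{1/4})$ slots none remain. After that, as in Case 1, none waits $w$ slots within $J$. Lemma 3(d) therefore bounds $n(J)$ from below.

In addition, every batch whose first $a^-$-due slot lies in $J$ received its first probe in $J$, since none is fresh at $t$. Together,
$$L\ge\big(j+\Phi(z(b^-))-o(1)\big)\rho L .$$
This is false, because $j+\Phi(z(b^-))>m$.

**The reward.** We have shown that w.o.p. the Whittle policy agrees with an admissible system until slot $H/2$. The factor $\beta^{H/2}$ is negligible.

In that system, the age of each probe is independent of the batch's service since its previous probe. The expected idle work of a batch, given the past at its load, is therefore the expected sum of $I_q(\text{age})$ over its probes. Each term is at most $I_q(\theta_q(a^+))+\mu w$. By Lemma 2(c), the contributions are:

- $(\Delta(z(a^+))+o(1))\sigma$ at most from the $j$th probe of a typical batch;
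- $o(\sigma)$ from earlier probes made from typical backlogs;
- $o(\sigma)$ from small backlogs, which receive $O(1)$ probes in expectation;
- $o(\sigma)$ from other backlogs, which occur with probability $o(1)$ and cost $O(\sigma)$.

The expected discounted number of loads is at most $R^\circ/K$, up to a negligible term. The batches present in slot $0$ add expected idle work $O(K\sigma)$, which is $o(\sigma R^\circ/K)$. By (1),
$$\mathrm{gap}(\mathrm{Whittle})\le(\Delta(z(a^+))+o(1))\,\sigma/K .$$
Let $a^+\downarrow a^*$. ∎

## Appendix G: Proof of Theorem 4

**Oracle JSQ.** Modify JSQ by giving an extra probe to any server that has been idle for $K^{1/4}\Lambda$ slots since slot $0$. Then (12) holds. The proof of Lemma 3(a) used only (12) and the fact that load slots are determined by earlier records and the policy's own randomness. So it applies to this system.

In slot $0$ the servers are independent, and the expected number of empty ones is $O(\sigma)$. Their number is thus $O(\sigma)$ w.o.p. JSQ loads a server in every slot in which one is empty, and $\rho<1$. Hence w.o.p. the initial run of such slots has length $O(\sigma)$, and later runs before $H$ are shorter than $w$.

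So w.o.p. no extra probe is used, and (1) gives $\mathrm{gap}(\mathrm{JSQ})=O(w/K)=o(\sigma/K)$.

**The myopic policy.** Let $t_1=\lfloor K/(2\mu_{\max})\rfloor$, and consider only the batches present in slot $0$. All but $o(K)$ of them are fresh, in expectation. Their completion slots are independent and do not depend on the policy. For a fixed integer $r$, a window of $r$ slots in $[0,t_1]$ contains none of these completions with probability at most $e^{-\rho r}+o(1)$.

Fix $\varepsilon\in(0,\frac12)$ and an integer $n$. Call a slot in $[0,t_1]$ *quiet* if every server has conditional probability at most $\varepsilon$ of being empty. Call a batch *exposed* if it completes in a slot $u\ge0$ and $[u,u+r)$ contains a quiet slot.

At most $(t_1+1)/n$ batches receive $n$ or more probes by slot $t_1$. Any other exposed batch that is initially fresh completes in one of its first $n$ intervals between probes.

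By (P3), a probe from backlog $q$ finds a backlog in $[1,q^{1/3}]$ with probability $O(q^{-1/6})$. So with probability $1-o(1)$, all those intervals start from backlogs $q\ge K^{3^{-n}}$.

Exposure in such an interval can happen in two ways.

- The next probe comes within $r$ slots of the completion. Its age is independent of $T_q$, so this has probability $O(r/\sqrt q)=o(1)$.
- The batch is still unprobed at the quiet slot. Then the distribution function of $T_q$, evaluated at $T_q$, is at most $\varepsilon$. This has probability at most $\varepsilon$.

Apart from the first $r$ slots, each quiet slot either ends a window of $r$ slots with no completion, or is one of $r$ slots attached to an exposed batch. The expected number of quiet slots is therefore at most
$$t_1e^{-\rho r}+r\,(t_1/n+Nn\varepsilon)+o(K).$$
Choose $r$, then $n$, then $\varepsilon$, so that this is at most $\rho t_1/10$.

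Let $t_\varepsilon$ be the first age with $\mathbb P(T_K\le t_\varepsilon)>\varepsilon$. By (P2), $I_K(t_\varepsilon)=\Omega(\sqrt K)$. In expectation, $(\rho+o(1))t_1/2$ initially fresh batches would reach this age in $[t_1/2,t_1]$. The myopic policy can probe such a batch earlier only in a quiet slot. So $\Omega(K)$ of them, in expectation, reach age $t_\varepsilon$ unprobed.

Whether a batch does so is independent of its own record, and its expected idle time before slot $0$ is negligible. The expected idle work in $[0,t_1]$ is therefore $\Omega(K^{3/2})$. Since $\beta^{t_1}\to1$ and $R^\circ\asymp K/(1-\beta)$, the claim follows from (1). ∎
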